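# A Matrix-Free Algorithm for the Trust-Region Subproblem with Global Fourth-Order Convergence Independent of the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Santos and Sorensen solve the large-scale trust-region subproblem through a sequence of bordered eigenvalue problems. They prove superlinear convergence in a neighborhood of the optimal multiplier that depends on the data. This paper presents an algorithm that converges with order four from its first iterate, with absolute constants. It is assumed that arithmetic and eigenpairs are exact. Three standard symmetric eigenproblems locate the shifted multiplier within a factor of 8, however close the problem is to the hard case. Each subsequent iteration requires the smallest eigenpair of one symmetric definite pencil. Interior solutions and the exact hard case are obtained from two eigenproblems and one linear system. For every other problem, $\log_4\ln(1/\varepsilon)+O(1)$ eigenproblems give the multiplier and every eigencomponent of the solution to relative accuracy $\varepsilon$, and seven suffice for $\varepsilon=10^{-16}$. It is also shown that no deterministic method using only the two smallest eigenpairs of the original bordered matrices has a data-independent bound of this kind.

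## 1 Introduction

Trust-region methods for optimization, as well as norm-constrained regularization of ill-posed problems, require the solution of

$$\min\ \psi(x)=\tfrac12x^TAx+g^Tx\qquad\text{s.t.}\quad\|x\|\le\Delta, \tag{1}$$

where $A=A^T\in\mathbb R^{n\times n}$, $g\in\mathbb R^n$, $\Delta>0$ and the norm is Euclidean. A solution satisfies $(A-\lambda_*I)x_*=-g$ with $\lambda_*\le\min\{\delta_1,0\}$, where $\delta_1$ is the smallest eigenvalue of $A$. Much of the difficulty comes from the shifted multiplier

$$\mu=\min\{\delta_1,0\}-\lambda_*\ \ge 0 .$$

Near the so-called hard case, $\mu$ can be arbitrarily small compared with the data, and $x_*$ is sensitive to errors in $\lambda_*$ of the size of $\mu$.

When factorizations are affordable, one may use the safeguarded Newton method of Moré and Sorensen [12] or its variants of higher local order [6]. Ye [17] combined Newton's method with a binary search and obtained a bound of $O(\log\log(R/\varepsilon))$ steps, where $R$ bounds the search interval and $\varepsilon$ is an absolute tolerance.

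For large problems, Sorensen [16] and Rendl and Wolkowicz [13] adjust the parameter of the bordered matrix

$$B_\alpha=\begin{pmatrix}\alpha&g^T\\ g&A\end{pmatrix}.$$

Santos and Sorensen [15] (see also [14]) use its two smallest eigenpairs. Their main theorem states that a two-point scheme converges superlinearly, hard case included, if it starts close enough to $\lambda_*$. Their recurrence gives the order $(1+\sqrt5)/2$, and both its constant and the neighborhood depend on the problem. Subspace acceleration for one-parameter eigenvalue optimization has local order $1+\sqrt2$ in the smooth case [9], and local order two under nondegeneracy assumptions in the nonsmooth case [8].

Problem (1) can also be reduced to a single eigenproblem of order $2n$ [1, 3], but that eigenproblem is not symmetric definite. Bounds on matrix-vector products such as those of [7] control the objective value, which does not determine $x_*$ accurately near the hard case.

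The aim here is a convergence theorem in which nothing depends on the data. As in [15], eigenpairs are taken to be exact and we count eigenproblems. If $\mu=0$, the algorithm terminates after two eigenproblems and one linear system. If $\mu>0$, the relative errors $e_k=(\lambda_k-\lambda_*)/\mu$ of its iterates satisfy

$$0\le e_0\le\tfrac78,\qquad 0\le e_{k+1}\le e_k^4\quad(k\ge0).$$

The main new element is that the bound on $e_0$ costs only three eigenproblems, so there is no bisection or safeguarding phase. The price is a different family of eigenproblems. They involve rank-one modifications of polynomials in $A$ of degree at most three, and from the fourth one on they are generalized symmetric definite problems. All the matrices can be applied through products with $A$.

Several ingredients are borrowed. The matrix $(A-\lambda I)^2-gg^T/\Delta^2$ goes back to Gander, Golub and von Matt [3], and its Rayleigh functional was studied by Lampe and Voss [10, 11]. The iteration is a level-set method in the spirit of Boyd and Balakrishnan [2]. For the $H_\infty$ norm, a level-set method of local order four was given in [4]. To our knowledge, the initialization and the global inequality above are new.

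In §2 we derive an estimate for $\mu$ that involves no cancellation. The algorithm is described in §3 and analyzed in §4. In §5 we show that the two smallest eigenpairs of $B_\alpha$ cannot give such a result. Conclusions are drawn in §6.

## 2 Structure of the Problem

We recall the optimality conditions, with the sign convention of [15].

**Lemma 1:** *A feasible $x_*$ solves (1) if and only if there is $\lambda_*\le0$ such that $(A-\lambda_*I)x_*=-g$, $A-\lambda_*I$ is positive semidefinite and $\lambda_*(\Delta-\|x_*\|)=0$.*

**Proof:** See [12]. □

Throughout, we write

$$\sigma=\min\{\delta_1,0\},\qquad D=A-\sigma I,\qquad h=g/\Delta,$$

so that $\mu=\sigma-\lambda_*=\min\{\delta_1-\lambda_*,|\lambda_*|\}$. Let $0\le d_1\le\dots\le d_n$ be the eigenvalues of $D$, let $q_j$ be corresponding orthonormal eigenvectors, and put $\gamma_j=q_j^Th$. Define

$$F(t)=\sum_j\frac{\gamma_j^2}{(d_j+t)^2},\qquad t>0 .$$

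If $\mu>0$, then $\|x_*\|=\Delta$, the function $F$ is strictly decreasing, and

$$F(\mu)=1,\qquad x_*=-(D+\mu I)^{-1}g. \tag{2}$$

If $\mu=0$, then $Dx_*=-g$, and so $F(t)=\|D(D+tI)^{-1}x_*\|^2/\Delta^2<1$ for all $t>0$. Hence $\lambda_*$ is unique, and so is $x_*$ when $\mu>0$.

The case $\mu=0$ contains the interior solutions and the hard case $\lambda_*=\delta_1$. Once $\sigma$ is known, a single eigenvalue detects it.

**Lemma 2:** *Let $\theta$ be the smallest eigenvalue of $D^2-hh^T$.*

*(i) If $\mu=0$, then $\theta\ge0$. With $p=-D^\dagger g$, where $\dagger$ denotes the pseudoinverse, a solution of (1) is $p$ if $\delta_1\ge0$, and $p+(\Delta^2-\|p\|^2)^{1/2}q_1$ if $\delta_1<0$.*

*(ii) If $\mu>0$, then $\theta=-v^2$ with $v\ge\mu$. The corresponding eigenvector $z$ can be normalized by $h^Tz=1$, and then $z=(D^2+v^2I)^{-1}h$.*

**Proof:** If $\mu=0$, then $h=-Dx_*/\Delta$. Thus $(h^Tw)^2\le\|Dw\|^2$ for all $w$, and $\theta\ge0$. Moreover $Dp=-g$ and $\|p\|\le\|x_*\|\le\Delta$. When $\delta_1<0$ we also have $Dq_1=0$ and $q_1^Tp=0$. Lemma 1 now gives (i).

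If $\mu>0$, the vector $w=(D+\mu I)^{-2}h$ satisfies $h^Tw=1=\|(D+\mu I)w\|>\|Dw\|$. Hence $\theta=-v^2$ for some $v>0$. The equation $(D^2+v^2I)z=(h^Tz)h$ shows that $h^Tz\ne0$ and gives the formula for $z$. Finally,

$$F(v)\le\sum_j\frac{\gamma_j^2}{d_j^2+v^2}=h^Tz=1,$$

so $v\ge\mu$. □

The number $v$ may exceed $\mu$ by an arbitrary factor. The reason is that $F$ can be almost constant over many orders of magnitude of $t$, so that even a good approximation of $F$ says little about the root of $F(t)=1$. Subtracting the equation $h^Tz=1$ from $F(\mu)=1$ removes this cancellation.

**Lemma 3:** *Let $\mu>0$, let $v$ and $z$ be as in Lemma 2, and define*

$$b=z^T(D+vI)z,\qquad c=\frac{v}{\sqrt b}\,(D+vI)z,\qquad P(t)=\|(D+tI)^{-1}c\|^2. \tag{3}$$

*Then $\mu\le P(\mu)\le4\mu$.*

**Proof:** Replacing $(D,h)$ by $(D/v,h/v)$ divides both $\mu$ and $P(\mu)$ by $v$. We may therefore assume that $v=1$ and $0<\mu\le1$.

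Let $\zeta_j=q_j^Tz$, so that $\gamma_j=(d_j^2+1)\zeta_j$. The equation $F(\mu)-h^Tz=0$ reads

$$\sum_j\frac{\zeta_j^2\,E(d_j)}{(d_j+\mu)^2}=0,\qquad E(d)=(d^2+1)(1-\mu^2-2\mu d).$$

For any $\kappa$ we also have

$$b\,\big(P(\mu)-\kappa\mu\big)=\sum_j\frac{\zeta_j^2\,E_\kappa(d_j)}{(d_j+\mu)^2},\qquad E_\kappa(d)=(d+1)^2-\kappa\mu(d+1)(d+\mu)^2 .$$

Thus it suffices to show that $E_1\ge E$ and $E_4\le2E$ for $d\ge0$.

Since $d+\mu\le d+1$ and $d^2+1\le(d+1)^2\le2(d^2+1)$,

$$E_1(d)\ge(d+1)^2(1-\mu^2)-\mu d(d+1)^2\ge E(d).$$

For the second inequality, expansion gives

$$2E(d)-E_4(d)=(1-d-2\mu d)^2+2\mu^2\,(d^2+2\mu d+4d+2\mu-1).$$

The second term can be negative only if $d<1/4$ and $\mu<1/2$. In that event the square exceeds $1/4$, while the second term is at least $-2\mu^2(1-2\mu)\ge-2/27$. □

Since $P$ is decreasing, the inequalities of Lemma 3 determine $\mu$ up to a constant factor. In §3.2 this information is extracted with one more eigenproblem.

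## 3 The Algorithm

We assume that $\mu>0$ until the algorithm is stated. The iterates are written as $\lambda_k=\sigma-s_k$, with $0<s_k\le\mu$.

### 3.1 Level-Set Scheme

Given $s$, we compute the smallest eigenvalue $-u$ and an eigenvector $y$ of the symmetric definite problem

$$\big(D(D+sI)-hh^T\big)\,y=-u\,(D+sI)\,y. \tag{4}$$

**Lemma 4:** *Let $0<s\le\mu$. Then*

$$s\le 2\mu-s\le u\le\mu^2/s. \tag{5}$$

*The eigenvector can be normalized by $h^Ty=1$, and then $y=(D+sI)^{-1}(D+uI)^{-1}h$.*

**Proof:** The function $t\mapsto\sum_j\gamma_j^2/\big((d_j+s)(d_j+t)\big)$ decreases from $F(s)\ge1$ to $0$ on $[s,\infty)$. Let $u$ be the point where it equals one, and put $Q=(D+sI)(D+uI)$.

Since $Q$ is positive definite and $h^TQ^{-1}h=1$, the matrix $Q-hh^T$ is positive semidefinite, with null space spanned by $Q^{-1}h$. Hence $\{-u,Q^{-1}h\}$ is the smallest eigenpair of (4). For $d\ge0$,

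$$(d+\sqrt{su}\,)^2\le(d+s)(d+u)\le\big(d+\tfrac{s+u}2\big)^2 .$$

Therefore $F(\sqrt{su}\,)\ge1\ge F(\frac{s+u}2)$. This means that $\sqrt{su}\le\mu\le\frac{s+u}2$, which gives (5). □

The next iterate is

$$s^+=\sqrt{(\rho+s)(\rho+u)}-\rho,\qquad \rho=\frac{y^TDy}{y^Ty}. \tag{6}$$

With $h^Ty=1$, the eigenvector also supplies two approximate solutions,

$$x=-\Delta(D+uI)y=-(D+sI)^{-1}g,\qquad \hat x=-\Delta(D+s^+I)y. \tag{7}$$

The vector $x$ has the same form as the iterates of [15], and $\hat x$ will be shown to lie on the boundary.

To interpret the step, note that the dual function $\Delta^2\lambda-g^T(A-\lambda I)^{-1}g$ takes equal values at $\sigma-s$ and $\sigma-u$. Between these two points, (6) selects the Rayleigh functional of $y$, that is, the larger root $t$ of $y^T\big((D+tI)^2-hh^T\big)y=0$.

Problem (4) can be treated with products alone, for instance by the method of [5]. Alternatively, one may first compute $x$ by conjugate gradients. Then (4) is the eigenproblem for $D+xg^T/\Delta^2$, which is self-adjoint in the inner product defined by $D+sI$.

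### 3.2 Initializing $\lambda$

With $b$ and $c$ as in (3), let

$$r_0=\frac{v^2\|z\|^2}{8b},\qquad \hat D=\begin{pmatrix}0&0\\0&D\end{pmatrix},\qquad \hat c=\begin{pmatrix}r_0^{3/2}\\ c\end{pmatrix}. \tag{8}$$

The matrix $\hat D^3-\hat c\hat c^T$ has order $n+1$, and its first diagonal entry is $-r_0^3<0$. Its smallest eigenvalue can therefore be written as $-r^3$ with $r>0$. Let $\hat z$ be a corresponding eigenvector.

The cube is suggested by Lemma 3. If $c$ were concentrated on eigenvalues far below $\mu$, the lemma would say that $\mu^3$ is comparable to $\|c\|^2$. The larger eigenvalues are accounted for by the term $m$ below.

**Lemma 5:** *We have $\hat c^T\hat z\ne0$, and the number*

$$M=r+m,\qquad m=\frac{\hat c^T\hat D\hat z}{\hat c^T\hat z}, \tag{9}$$

*satisfies $M/8\le\mu\le M$.*

**Proof:** By Lemmas 2 and 3, $8r_0=P(v)\le P(\mu)\le4\mu$, so $r_0\le\mu/2$. Hence the number $\hat P=\|(\hat D+\mu I)^{-1}\hat c\|^2=r_0^3/\mu^2+P(\mu)$ satisfies

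$$\mu\le\hat P\le\tfrac{33}{8}\mu. \tag{10}$$

Put $d_0=0$, $c_0=r_0^{3/2}$ and $c_j=q_j^Tc$ for $j\ge1$. The equation $(\hat D^3+r^3I)\hat z=(\hat c^T\hat z)\hat c$ shows that $\hat c^T\hat z\neq0$. It also shows that the weights $\pi_j=c_j^2/(d_j^3+r^3)$, $0\le j\le n$, have sum one and that $m=\sum_j\pi_jd_j$. Consequently,

$$\hat P=\sum_{j=0}^n\pi_jf(d_j),\qquad f(d)=\frac{d^3+r^3}{(d+\mu)^2}.$$

Since $f(d)\le d+r^3/\mu^2$, (10) gives $\mu\le m+r^3/\mu^2$. If $\mu>r$, this implies $\mu\le m+r$. If $\mu\le r$, the same conclusion is immediate.

For the lower bound, $f''(d)=6(\mu^2d+r^3)/(d+\mu)^4>0$ for $d\ge0$. Jensen's inequality gives $f(m)\le\hat P$, and so

$$m^3+r^3\le\tfrac{33}{8}\,\mu\,(m+\mu)^2 .$$

Put $\xi=(m-r)/M$. Then $m^3+r^3=M^3(1+3\xi^2)/4$ and $m+M/8=M(5+4\xi)/8$. If $\mu<M/8$, the last display yields

$$1024\,(1+3\xi^2)<33\,(5+4\xi)^2 .$$

By the Cauchy–Schwarz inequality, the right side is at most $33\,(25+\frac{16}3)(1+3\xi^2)=1001\,(1+3\xi^2)$. This is a contradiction. □

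### 3.3 Stopping Criteria

If $\theta\ge0$, Lemma 2 gives a solution. The vector $p$ is the minimum-norm solution of the consistent system $Dp=-g$, which is the one found by conjugate gradients started at zero.

Otherwise the number of iterations can be fixed in advance. For a tolerance $\varepsilon\in(0,1)$ we take

$$K=\big\lceil\log_4\big(2\ln(2/\varepsilon)\big)\big\rceil\ \ge1. \tag{11}$$

**Algorithm 1:** Let $A=A^T$, $g$, $\Delta>0$ and $K\ge1$ be given.

- Initialization
  - Compute the smallest eigenpair $\{\delta_1,q_1\}$ of $A$, and set $\sigma$, $D$ and $h$.
  - Compute the smallest eigenpair $\{\theta,z\}$ of $D^2-hh^T$.
  - If $\theta\ge0$, return $\lambda_*=\sigma$ and the solution in Lemma 2(i).
  - Set $v=\sqrt{-\theta}$ and form $\hat c$ by (3) and (8).
  - Compute the smallest eigenpair $\{-r^3,\hat z\}$ of $\hat D^3-\hat c\hat c^T$.
  - Set $s_0=M/8$ by (9), and $\lambda_0=\sigma-s_0$.
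- For $k=0,\dots,K$
  - Compute the smallest eigenpair $\{-u_k,y_k\}$ of (4) for $s=s_k$, with $h^Ty_k=1$.
  - Compute $s_{k+1}$ by (6) and $x_k$, $\hat x_k$ by (7). Set $\lambda_{k+1}=\sigma-s_{k+1}$.
- Return $\lambda_{K+1}$ and $\hat x_K$.

Apart from the eigensolver, the algorithm stores a fixed number of vectors.

## 4 Global Convergence Analysis

We first estimate one step of the scheme. The estimate holds on the whole interval $(0,\mu]$.

**Lemma 6:** *Let $0<s\le\mu$ and $e=1-s/\mu$. Then $s\le s^+\le\mu$ and*

$$1-(s^+/\mu)^2\le e^4 .$$

**Proof:** By scaling we may assume that $\mu=1$. Put $a=s+u-2$ and $\beta=1-su$. By (5) and direct calculation,

$$a\ge0,\qquad\beta\ge0,\qquad\beta+sa=e^2. \tag{12}$$

Write

$$\omega(d)=(d+s)(d+u)=(d+1)^2+\ell(d),\qquad \ell(d)=ad-\beta .$$

Let $\eta_j=q_j^Ty$, so that $\gamma_j=\omega(d_j)\eta_j$. Denote by $\langle\cdot\rangle$ the average over the $d_j$ with weights $\eta_j^2/\|y\|^2$. In particular, $\langle d\rangle=\rho$. The equation $F(1)-h^Ty=0$ becomes

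$$0=\Big\langle\frac{\omega^2}{(d+1)^2}-\omega\Big\rangle=\Big\langle\ell+\frac{\ell^2}{(d+1)^2}\Big\rangle .$$

Since $\ell$ is affine, it follows that

$$T:=\Big\langle\frac{\ell^2}{(d+1)^2}\Big\rangle=-\ell(\rho)=\beta-a\rho. \tag{13}$$

By (6), $(\rho+s^+)^2=\omega(\rho)=(\rho+1)^2-T$. Equivalently,

$$(1-s^+)(2\rho+1+s^+)=T .$$

Now $u\ge s$ gives $s^+\ge s$, and $T\ge0$ gives $s^+\le1$. Hence $2\rho+1+s^+\ge(1+\rho)(1+s^+)$, and

$$(1+\rho)\big(1-(s^+)^2\big)\le T .$$

It remains to show that $T\le(1+\rho)e^4$. We distinguish two cases. If $a\ge2e^2$, then (12) and (13) give

$$T\le\beta\le e^2(1-2s)\le e^2(1-s)^2=e^4 .$$

If $a<2e^2$, we use $\beta\le e^2$ and $(d+1)^2\ge4d$ to obtain, for all $d\ge0$,

$$\frac{\ell(d)^2}{(d+1)^2}\le\frac{\beta^2+a^2d^2}{(d+1)^2}\le\beta^2+\frac{a^2d}{4}\le e^4(1+d).$$

Averaging completes the proof. □

The next lemma transfers this estimate to the vector $\hat x$.

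**Lemma 7:** *In the setting of Lemma 6, $\|\hat x\|=\Delta$. If moreover $e\le1/2$, then every eigenvector $q$ of $A$ satisfies*

$$|q^T(\hat x-x_*)|\le2e^2\,|q^Tx_*| .$$

**Proof:** We keep the notation and the scaling of the previous proof. The function $(d+s^+)^2-\omega(d)$ is affine and vanishes at $\rho$, so its average is zero. Thus

$$\|\hat x\|^2/\Delta^2=\sum_j\omega(d_j)\eta_j^2=h^Ty=1 .$$

If $Dq=dq$, then (2) and (7) give

$$q^T\hat x=\frac{d+s^+}{d+1}\cdot\frac{(d+1)^2}{\omega(d)}\cdot q^Tx_* .$$

The first factor lies in $[s^+,1]\subset[1-e^4,1]$. By (12) and $s\ge1/2$,

$$1-e^2\le1-\beta\le\frac{\omega(d)}{(d+1)^2}\le1+\frac a4\le1+\frac{e^2}2 .$$

The product of the two factors is therefore at least $(1-e^4)(1-e^2/2)\ge1-e^2$ and at most $(1-e^2)^{-1}\le1+2e^2$. □

We can now state the main result.

**Theorem 1:** *Let $A=A^T$, $g$ and $\Delta>0$ be arbitrary, and let Algorithm 1 be carried out in exact arithmetic with exact eigenpairs. If $\mu=0$, it returns an exact solution after two eigenproblems and one linear system.*

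*If $\mu>0$, all iterates are well defined, and $x_k$, $\hat x_k$ and $\lambda_{k+1}$ are available after $k+4$ eigenproblems. With $e_k=(\lambda_k-\lambda_*)/\mu$, the following statements hold.*

*(i) The multipliers decrease to $\lambda_*$, with*

$$e_0\le\tfrac78,\qquad 0\le e_{k+1}\le e_{k+1}(2-e_{k+1})\le e_k^4\quad(k\ge0),$$

*and $e_k\le\exp(-4^{k-1})$ for $k\ge1$.*

*(ii) For $k\ge0$, $(A-\lambda_kI)x_k=-g$ and $\|x_{k+1}-x_*\|\le e_k^3\,\|x_k-x_*\|$.*

*(iii) For $k\ge1$, $\|\hat x_k\|=\Delta$, and $|q^T(\hat x_k-x_*)|\le2e_k^2\,|q^Tx_*|$ for every eigenvector $q$ of $A$. Consequently,*

$$\|\hat x_k-x_*\|\le2e_k^2\,\Delta,\qquad \psi(\hat x_k)-\psi(x_*)\le4e_k^4\,|\psi(x_*)| .$$

*(iv) For $K$ as in (11), $K+4$ eigenproblems give $\lambda_*$, $\delta_1-\lambda_*$ and every eigencomponent of $x_*$ with relative error at most $\varepsilon$. For $K=3$, that is, after seven eigenproblems,*

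$$|\lambda_4-\lambda_*|\le10^{-34}\mu,\qquad\|\hat x_3-x_*\|\le2\cdot10^{-17}\Delta .$$

**Proof:** The case $\mu=0$ is Lemma 2. Let $\mu>0$, and note that $e_k=1-s_k/\mu$.

Lemma 5 gives $\mu/8\le s_0\le\mu$. By induction, Lemmas 4 and 6 show that the iterates are well defined, that $s_k\le s_{k+1}\le\mu$, and that $e_{k+1}(2-e_{k+1})\le e_k^4$. Since $t(2-t)$ increases on $[0,1]$, we obtain successively

$$e_1\le0.36,\qquad e_2\le8.5\cdot10^{-3},\qquad e_3\le2.7\cdot10^{-9},\qquad e_4\le10^{-34}. \tag{14}$$

As $0.36<\exp(-1)$, this proves (i).

From (2) and (7), $x_k-x_*=\mu e_k(D+s_kI)^{-1}x_*$. Since $s_{k+1}\ge s_k$ and $e_{k+1}\le e_k^4$, (ii) follows.

The statements on $\hat x_k$ in (iii) follow from Lemma 7 and (14). For the objective, put $A_*=A-\lambda_*I$. Both $\hat x_k$ and $x_*$ lie on the boundary, so

$$\psi(\hat x_k)-\psi(x_*)=\tfrac12(\hat x_k-x_*)^TA_*(\hat x_k-x_*)\le4e_k^4\cdot\tfrac12x_*^TA_*x_* .$$

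The claim follows because $-\psi(x_*)=\frac12x_*^TA_*x_*+\frac12|\lambda_*|\Delta^2$.

Finally, (11) and (i) give $e_{K+1}\le2e_K^2\le2\exp(-4^K/2)\le\varepsilon$. Together with $\mu=\min\{\delta_1-\lambda_*,|\lambda_*|\}$, (iii) and (14), this proves (iv). □

**Remark:** The pencils are needed only for the fourth order. Suppose that from $s_0$ we instead take the Newton steps of [12]. With the scaling $\mu=\Delta=1$, and with $s=1-e<1$ and $x=-(D+sI)^{-1}g$, such a step is

$$s^+=s+\frac{e\,(\|x\|-1)}{\bar t}.$$

Here $\bar t$ is the mean of the numbers $t_j=e/(d_j+s)\in(0,e/s]$ with weights $(q_j^Tx)^2/\|x\|^2$. By (2), the mean of $(1+t_j)^{-2}$ is $\|x\|^{-2}$. Jensen's inequality and the chord bound on $[0,e/s]$ give

$$(1+\bar t\,)^{-2}\le\|x\|^{-2}\le1-s(1+s)\,\bar t .$$

Hence $\frac12s(1+s)\,\bar t\le\|x\|-1\le\bar t$, and so $0\le1-s^+\le e^2(3-e)/2$. Since $e_0\le7/8$, three standard eigenproblems and $O(\log\log(1/\varepsilon))$ positive definite linear systems also give $\mu$ to relative accuracy $\varepsilon$, with an absolute constant.

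## 5 Comparison with the Bordered Matrix Approach

One may ask whether a better rule for choosing $\alpha$ would give a uniform bound within the framework of [15]. Call a method *bordered* if it is deterministic, knows $g$, $\Delta$ and $\delta_1$, and learns about $A$ only through the two smallest eigenpairs of matrices $B_\alpha$. The values of $\alpha$ may be chosen adaptively. At a multiple eigenvalue, the choice of eigenvectors belongs to the eigensolver.

**Theorem 2:** *For every bordered method that returns a vector after at most $N$ eigenproblems, there is a problem of order $N+4$ with $\mu>0$, and a choice of eigenvectors, for which the returned vector is at distance more than $\Delta/2$ from $x_*$.*

**Proof:** Let $\Delta=1$ and $g=(0,0,f^T)^T$, where $f\in\mathbb R^{N+2}$ is the vector of ones. We consider the matrices $A=\operatorname{diag}(0,0,X)-I$ with $X$ positive definite. All of them have $\delta_1=-1$.

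Put $\tilde\alpha(X)=f^TX^{-1}f-1$. Taking a Schur complement shows that $B_\alpha$ has no eigenvalue below $-1$ if $\alpha\ge\tilde\alpha(X)$. Otherwise it has exactly one, say $-1-t$, with eigenvector

$$\big(1,\,0,\,0,\,-f^T(X+tI)^{-1}\big)^T .$$

The second and third coordinate vectors are always eigenvectors for $-1$. We let the eigensolver report them, in this order, for that eigenvalue.

Run the method with $X=G$, a diagonal matrix with distinct diagonal entries, all at least $2\|f\|$. Let $S$ be the span of the at most $N$ vectors $(G+tI)^{-1}f$, $t>0$, that occur. Every positive definite $X$ that agrees with $G$ on $S$ and satisfies $\tilde\alpha(X)<\tilde\alpha(G)$ produces the same answers, and hence the same output.

Since Cauchy matrices are nonsingular, $G^{-1}f\notin S$. Choose $w\perp S$ with $w^TG^{-1}f\ne0$, and put $H=G+ww^T$ and $p=-H^{-1}f$. Then $\|p\|\le1/2$. The Sherman–Morrison formula gives $\tilde\alpha(H)<\tilde\alpha(G)$ and $w^Tp\ne0$. We fix the sign of $w$ so that $w^Tp>0$.

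Now take $z\ne0$ orthogonal to $S$ and to $p$. For $\tau\neq0$ define

$$z_\tau=z+\tau w,\qquad H_\tau=H-\frac{z_\tau z_\tau^T}{z_\tau^TH^{-1}z_\tau+|\tau|^{3/2}} .$$

This matrix is positive definite and agrees with $G$ on $S$. By the Sherman–Morrison formula again,

$$\tilde\alpha(H_\tau)=\tilde\alpha(H)+|\tau|^{1/2}(w^Tp)^2,\qquad p_\tau:=-H_\tau^{-1}f=p+\frac{\tau\,w^Tp}{|\tau|^{3/2}}\,H^{-1}z_\tau .$$

For small $|\tau|$, the output is therefore the same as for $G$. Also $\|p_\tau\|\to\infty$ as $\tau\to0$. Hence, for small $|\tau|$, the problem with $X=H_\tau$ has a shifted multiplier $\mu_\tau\in(0,\|f\|]$. Its solution is $(0,0,\xi_\tau^T)^T$, where

$$\xi_\tau=-(H_\tau+\mu_\tau I)^{-1}f,\qquad\|\xi_\tau\|=1,\qquad\xi_\tau^Tp_\tau>0 .$$

As $\tau\to0$, $H_\tau$ tends to a positive semidefinite matrix $\bar H$ with $\bar Hp=-f$. Its null space is spanned by $q=H^{-1}z/\|H^{-1}z\|$. Any limit point $(\xi,\bar\mu)$ of $(\xi_\tau,\mu_\tau)$ satisfies $(\bar H+\bar\mu I)\xi=\bar Hp$ and $\|\xi\|=1$.

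If $\bar\mu>0$, we would have $\|\xi\|\le\|p\|\le1/2$. Thus $\bar\mu=0$, the vector $\xi-p$ is a multiple of $q$, and $(q^T\xi)^2\ge3/4$. Since $p_\tau/\|p_\tau\|\to\pm q$ as $\tau\to0^\pm$, the inequality $\xi_\tau^Tp_\tau>0$ forces $\pm q^T\xi\ge\sqrt3/2$ for the respective limit points.

Hence $\|\xi_\tau-\xi_{-\tau}\|>1$ for small $\tau>0$. The common output is at distance more than $1/2$ from one of these two solutions. □

## 6 Conclusions

We have replaced the local superlinear convergence theorem of [15] by a global theorem of order four, for an algorithm that also works with smallest eigenpairs of symmetric problems. Its constants do not involve the dimension, the spectrum, the radius or the distance to the hard case. The decisive step is the localization of the shifted multiplier by three eigenproblems. By Theorem 2, a deterministic method needs more than the two smallest eigenpairs of $B_\alpha$ to achieve a uniform result of this kind.

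The analysis counts exact eigenproblems and gives no bound on matrix-vector products. Squaring or cubing $D$ can reduce the relative gaps that govern a Lanczos process. Moreover, in floating point, the conditioning of (1) still limits the attainable accuracy. An analysis with inexact eigenpairs and a computational study remain to be done. We also do not know whether polynomials of degree two would suffice for a localization in a bounded number of steps.
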